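# Sharp Iteration Bounds for Pessimistic Bi-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of single-level subproblems needed to approximate a non-convex pessimistic bi-level problem in which the follower's feasible region does not depend on the leader. Tsoukalas, Wiesemann and Rustem solve an $\epsilon$-approximation of this problem by a semi-infinite procedure that converges asymptotically. We tighten the constraint by $\delta$ and select the cuts by a new rule. The resulting procedure either proves the approximation infeasible or finds a feasible point of the original problem whose value is no worse than that of the approximation. Suppose that the leader has a fixed number $n\ge2$ of variables, in which the constraint and the follower's objective are uniformly Lipschitz and weakly convex. The procedure then stops after
$$O\big(\epsilon^{-n/2}+\delta^{-n/2}+\epsilon^{-(n+1)/4}\delta^{-(n-1)/2}\big)$$
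iterations, whatever the dimension of the follower's problem. On this class, no method that accesses the follower's feasible region only by optimising over it attains a smaller order. For $\delta=\epsilon$, the optimal order is $\epsilon^{-(3n-1)/4}$, while the original rule has worst-case order exactly $\epsilon^{-(3n+1)/4}$.

## 1 Introduction

We consider the independent pessimistic bi-level problem

$$\min_{x\in X}\ f(x)\tag{1.1a}$$

subject to

$$g(x,y)\le0\qquad\forall y\in\mathcal Y(x)=\arg\max_{y'\in Y}h(x,y').\tag{1.1b}$$

The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are non-empty and compact, and $f,g,h$ are continuous. A leader chooses $x$, a follower maximises $h(x,\cdot)$, and the leader's constraint must hold however the follower breaks ties. We denote the infimum of (1.1) by $\theta^*$ and write

$$h^*(x)=\max_{y\in Y}h(x,y),\qquad D(x,y)=h^*(x)-h(x,y).$$

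The feasible region of (1.1) need not be closed. Tsoukalas, Wiesemann and Rustem [19] therefore impose the constraint on all responses with $D(x,y)<\epsilon$. They solve the resulting problem by alternating between a master problem with finitely many responses and a subproblem that supplies a further response. Their main result is that the accumulation points of this procedure solve the $\epsilon$-approximation, whose value tends to $\theta^*$ under a stability condition. The iterates may all be infeasible, and no bound on their number is given.

We ask how much work is needed to reach a feasible point of guaranteed quality. For $\epsilon>0$ and $\delta\ge0$, let

$$\theta(\epsilon,\delta)=\inf\{f(x):x\in X,\ \ g(x,y)\le-\delta\ \ \forall y\in Y\text{ with }D(x,y)<\epsilon\}.\tag{1.2}$$

The approximation of [19] is the case $\delta=0$. An *$(\epsilon,\delta)$-solution* is either a feasible point $x$ of (1.1) with $f(x)\le\theta(\epsilon,\delta)$, or a correct statement that (1.2) is infeasible. Our bounds use the following assumption, in which $\|\cdot\|$ is the Euclidean norm.

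**Assumption A.** The set $X$ lies in the unit ball. There is $L\ge1$ such that, for every $(x,y)\in X\times Y$, there are vectors $e(x,y)$ and $p(x,y)$ of norm at most $L$ with

$$\begin{aligned}
g(\tilde x,y)&\ge g(x,y)+\langle e(x,y),\tilde x-x\rangle-\tfrac L2\|\tilde x-x\|^2,\\
h(\tilde x,y)&\ge h(x,y)+\langle p(x,y),\tilde x-x\rangle-\tfrac L2\|\tilde x-x\|^2
\end{aligned}\qquad\forall\tilde x\in X.$$

After scaling $X$, the assumption holds for twice continuously differentiable functions and for finite maxima of them. It thus allows several constraints to be merged into one. It asks nothing further of $f$, of $Y$, or of the dependence on $y$.

**Theorem 1.1.** *Let $n\ge2$ and $\epsilon,\delta\in(0,1/16]$, and set*

$$N(\epsilon,\delta)=\epsilon^{-n/2}+\delta^{-n/2}+\epsilon^{-(n+1)/4}\,\delta^{-(n-1)/2}.$$

*(a) Under Assumption A, the procedure of Section 4 finds an $(\epsilon,\delta)$-solution within $C\,N(\epsilon,\delta)$ iterations, where $C$ depends only on $n$ and $L$. Each iteration solves three single-level problems globally.*

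*(b) Any deterministic or randomised method that finds $(\epsilon,\delta)$-solutions, and accesses $Y$ only by optimising over it, must solve at least $c\,N(\epsilon,\delta)$ such problems on some instance satisfying Assumption A with $L=5$. Here $c>0$ depends only on $n$.*

*(c) Apply the procedure of [19] to $g+\epsilon$, and stop it at the first iterate that is feasible for (1.1). Under Assumption A with fixed $L\ge5$, its worst-case number of iterations has exact order $\epsilon^{-(3n+1)/4}$. In comparison, $N(\epsilon,\epsilon)$ has order $\epsilon^{-(3n-1)/4}$.*

Parts (a), (b) and (c) follow from Theorems 4.2, 3.4 and 5.1, respectively. The best earlier bound known to us that applies to this problem is a packing estimate of order $\epsilon^{-n}$ for $\delta=\epsilon$. The following example indicates where the third term of $N$ comes from.

**Nearest site.** Place sites in the unit ball with a spacing of a few multiples of $r=\sqrt\epsilon$. The follower picks a site $c$ and a unit vector $u$, and has the objective $h=-\|x-c\|^2$. The leader's constraint is $\langle u,x-c\rangle\le r$. The feasible region is then a union of about $r^{-n}$ balls of radius $r$. A response excludes a half-space, but only near its own site. Each ball must therefore be approximated by its own polytope, and accuracy $\delta$ takes about $(r/\delta)^{(n-1)/2}$ facets. The product of the two counts is the third term of $N$.

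Section 2 reviews earlier work. Section 3 develops two geometric estimates and proves the lower bound. Section 4 presents the procedure and its analysis, and Section 5 compares it with the rule of [19]. Section 6 lists the questions left open.

## 2 Relation to existing research

**2.1 Pessimistic bi-level problems.** Regularisation by $\epsilon$-optimal responses goes back to Loridan and Morgan [8]. The procedure of [19] was developed further by Wiesemann, Tsoukalas, Kleniati and Rustem [21]. We retain its master problem, including the auxiliary response and the constraint imposed on it. Reformulations of pessimistic problems are studied in [7, 15, 17, 22], and gradient methods in [4]. Bolte, Le, Pauwels and Vaiter [2] prove hardness results for polynomial bi-level problems. To our knowledge, none of these works determines the number of subproblems needed for a global solution as a function of the tolerances.

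**2.2 Semi-infinite programming.** The alternation between master problem and subproblem is that of Blankenship and Falk [1]. Tightening a constraint to obtain feasible points after finitely many steps is an idea of Mitsos [10], extended to generalised semi-infinite programs by Mitsos and Tsoukalas [11]. Finite termination in itself is therefore not new.

Problem (1.2) is a semi-infinite program with the constraint

$$\min\{g(x,y)+\delta,\ \epsilon-D(x,y)\}\le0\qquad\forall y\in Y.\tag{2.1}$$

For Lipschitz data, the packing argument of Mutapcic and Boyd [13], restated in [20], gives $O(\min\{\epsilon,\delta\}^{-n})$ iterations. Better rates are available under additional structure. Still [18] treats prescribed grids, and Seidel and Küfer [16] obtain local quadratic convergence at regular solutions. Turan, Jäschke and Kannan [20] obtain the exponent $n/2$ with affine response rules, assuming a smooth lower-level solution map and globally solved max-min problems. We assume no such regularity. Note also that (2.1) involves a minimum and the function $-h^*$, so it does not inherit weak convexity from $g$ and $h$.

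**2.3 Approximation of convex sets.** We borrow two classical devices. One is Minty's parametrisation of a monotone relation by the sum of its components [9]. The other is the passage to a parallel surface, by which Dudley [5] and Bronshteyn and Ivanov [3] obtain the exponent $(n-1)/2$ in polytope approximation. Kamenev [6] showed that adaptive methods can attain this exponent. Our lower bound hides one item among many, as is customary in information-based complexity [14].

The main difficulty in our setting is that the set of relevant responses moves with $x$. The selection rule of Section 4 is designed to overcome it.

## 3 Problem analysis

From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and $L$ unless stated otherwise. We use the following volume estimates.

- An $\eta$-separated subset of a ball of radius $R$ has at most $(1+2R/\eta)^n$ points. A maximal one has at least $(R/\eta)^n$ points.
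- An $\eta$-separated set of unit vectors has at most $C\eta^{-(n-1)}$ points if $\eta\le1$. A maximal one has at least $c\eta^{-(n-1)}$ points.

**3.1 Approximations and their relaxations.** Let $g^*(x)=\max_{y\in\mathcal Y(x)}g(x,y)$. Problem (1.1) is *stable* in the sense of [19] if $\theta^*=\inf\{f(x):g^*(x)<0\}$. The next statement is essentially known from [19, 21].

**Proposition 3.1.** *As $\epsilon,\delta\downarrow0$, we have $\theta(\epsilon,\delta)\to\inf\{f(x):g^*(x)<0\}$. For a feasible stable problem, the values of $(\epsilon,\delta)$-solutions therefore converge to $\theta^*$.*

*Proof.* A feasible point of (1.2) has $g^*(x)\le-\delta$. Conversely, let $g^*(x)<0$. The compact set $\{y\in Y:g(x,y)\ge g^*(x)/2\}$ does not meet $\mathcal Y(x)$, so $D(x,\cdot)$ has a positive lower bound on it. Hence $x$ is feasible for (1.2) once $\epsilon$ and $\delta$ are small. ∎

For a finite set $S\subseteq Y$, the *master problem* is

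$$\min_{(x,y')\in X\times Y}\ f(x)\tag{3.1a}$$

subject to

$$[g(x,y)\le-\delta]\ \vee\ [h(x,y)\le h(x,y')-\epsilon]\qquad\forall y\in S,\tag{3.1b}$$

$$g(x,y')\le-\delta.\tag{3.1c}$$

We call (3.1b), for one $y$, the *cut* of $y$. If $x$ is feasible for (1.2) and $y'\in\mathcal Y(x)$, then $(x,y')$ is feasible for (3.1). The value of (3.1) is thus at most $\theta(\epsilon,\delta)$. Since $h(x,y')\le h^*(x)$, every feasible point of (3.1) satisfies

$$y\in S,\quad D(x,y)<\epsilon\quad\Longrightarrow\quad g(x,y)\le-\delta.\tag{3.2}$$

**3.2 Interchangeable responses.** By (3.2), a cut restricts a later decision whenever its response is still nearly optimal there. The first lemma divides the nearly optimal pairs into few groups within which this is guaranteed.

**Lemma 3.2.** *Let Assumption A hold and let $\epsilon,t\in(0,1]$. The set $\{(x,y)\in X\times Y:D(x,y)\le\epsilon\}$ can be partitioned into at most $C\,t^{-(n+1)}\epsilon^{-n/2}$ groups such that any two pairs $(x,y)$, $(\tilde x,\tilde y)$ of one group satisfy*

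$$\|x-\tilde x\|\le t\sqrt\epsilon,\qquad h(\tilde x,y)\ge h(\tilde x,\tilde y)-t\epsilon.$$

*Proof.* Take two pairs of the set, and write $p=p(x,y)$, $\tilde p=p(\tilde x,\tilde y)$ and $\Delta=x-\tilde x$. Adding the two instances of Assumption A gives

$$2\epsilon\ge[h(\tilde x,y)-h(\tilde x,\tilde y)]+[h(x,\tilde y)-h(x,y)]\ge-\langle p-\tilde p,\Delta\rangle-L\|\Delta\|^2.$$

The vectors $w=p+2Lx$ and $\tilde w=\tilde p+2L\tilde x$ therefore satisfy

$$\langle w-\tilde w,\Delta\rangle\ge L\|\Delta\|^2-2\epsilon.$$

All such vectors lie in a ball of radius $3L$. We can thus split the pairs into $C\epsilon^{-n/2}$ classes, within each of which $\|w-\tilde w\|\le\sqrt\epsilon$. As $L\ge1$, two pairs of one class satisfy

$$\|\Delta\|\le2\sqrt\epsilon,\qquad\|p-\tilde p\|\le5L\sqrt\epsilon.$$

Fix a class and the vector $p_0$ of one of its pairs. Put $a(x,y)=h(x,y)-\langle p_0,x\rangle$. Within the class, Assumption A yields

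$$\begin{aligned}
h(\tilde x,y)-h(\tilde x,\tilde y)&\ge a(x,y)-a(\tilde x,\tilde y)-\langle p-p_0,\Delta\rangle-\tfrac L2\|\Delta\|^2\\
&\ge a(x,y)-a(\tilde x,\tilde y)-6L\sqrt\epsilon\,\|\Delta\|.
\end{aligned}\tag{3.3}$$

The left-hand side is at most $\epsilon$. Hence $a$ varies by at most $13L\epsilon$ on the class.

Divide the range of $x$ into $Ct^{-n}$ pieces of diameter at most $t\sqrt\epsilon/(12L)$. Divide the range of $a$ into $Ct^{-1}$ intervals of length at most $t\epsilon/2$. Within each resulting group, the right-hand side of (3.3) is at least $-t\epsilon$. ∎

**3.3 A packing estimate.** The second lemma will bound the number of iterations within one group. Its first hypothesis says that each cut removes its own iterate by a margin $v$. Its second says that no later cut would have been much deeper at an earlier iterate.

**Lemma 3.3.** *Let $n\ge2$ and $r,v>0$. Suppose that $(x_1,e_1),\dots,(x_M,e_M)\in\mathbb R^n\times\mathbb R^n$ satisfy $\|e_i\|\le L$, and that for all $i<j$ we have $\|x_i-x_j\|\le r$ and*

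$$\langle e_i,x_j-x_i\rangle\le-v+\tfrac L2\|x_i-x_j\|^2,\tag{3.4a}$$

$$\langle e_j,x_i-x_j\rangle\le\tfrac v{10}+\tfrac L2\|x_i-x_j\|^2.\tag{3.4b}$$

*Then $M\le C\big(1+(r^2/v)^{n/2}+(r/v)^{(n-1)/2}\big)$.*

*Proof.* Translate so that $\|x_i\|\le r$ for all $i$, and put $\mu=\max\{10L,\ v/r^2\}$. For a pair $i<j$, write $\Delta=x_i-x_j$.

*Small slopes.* Consider the indices with $\|e_i\|\le\mu r$, and set $w_i=e_i+2\mu x_i$. Adding (3.4a) and (3.4b) gives

$$\langle w_i-w_j,\Delta\rangle\ge0.9\,v+\mu\|\Delta\|^2.$$

Thus $\Delta\ne0$ and $\|w_i-w_j\|\ge\sqrt{v\mu}$. Since $\|w_i\|\le3\mu r$, the number of these indices is at most

$$\big(1+6r\sqrt{\mu/v}\big)^n\le C\big(1+(r^2/v)^{n/2}\big).$$

*Large slopes.* Fix $\kappa=2^k\mu r<L$ with an integer $k\ge0$, and consider the indices with $\kappa<\|e_i\|\le2\kappa$. Now set

$$\rho=5r,\qquad w_i=x_i+\rho\,e_i/\|e_i\|,\qquad A=\rho v/\kappa.$$

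Then $\|w_i-x_i\|=\rho$, $\ 4r\le\|w_i\|\le6r$, and $\rho L/\|e_i\|\le1/2$. Expanding the squares and using (3.4), we obtain for $i<j$

$$\|w_i-x_j\|^2\ge\rho^2+\tfrac12\|\Delta\|^2+A,\qquad\|w_j-x_i\|^2\ge\rho^2+\tfrac12\|\Delta\|^2-\tfrac A5.$$

Let $d=w_i-w_j$ and $q=\|w_i\|^2-\|w_j\|^2$. For every $x$, we have $\|w_i-x\|^2-\|w_j-x\|^2=q-2\langle d,x\rangle$. Taking $x=x_j$ and $x=x_i$ gives

$$q-2\langle d,x_j\rangle\ge\tfrac12\|\Delta\|^2+A,\qquad q-2\langle d,x_i\rangle\le-\tfrac12\|\Delta\|^2+\tfrac A5.\tag{3.5}$$

Subtracting these inequalities shows that

$$\|d\|^2\ge2\langle d,\Delta\rangle-\|\Delta\|^2\ge\tfrac45A.$$

Consequently (3.5) implies $|q|\le2r\|d\|+\|d\|^2/4$. We divide by $\|w_i\|+\|w_j\|$, which is at least $8r$ and at least $\|d\|$, and find

$$\big|\,\|w_i\|-\|w_j\|\,\big|\le\|d\|/2.$$

The unit vectors $\omega_i=w_i/\|w_i\|$ satisfy the identity

$$\|d\|^2=(\|w_i\|-\|w_j\|)^2+\|w_i\|\,\|w_j\|\,\|\omega_i-\omega_j\|^2.$$

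It follows that

$$\|\omega_i-\omega_j\|^2\ge\frac{\|d\|^2}{48r^2}\ge\frac v{12\kappa r}.$$

As $\kappa r\ge v$, there are at most $C(\kappa r/v)^{(n-1)/2}$ indices for this $\kappa$. Since $n\ge2$, the sum over $\kappa<L$ is geometric and is at most $C(r/v)^{(n-1)/2}$. ∎

**3.4 Computational complexity.** We now specify the methods to which the lower bound applies. A method knows $X$, $f$, $g$ and $h$ completely and has unlimited computing power. It learns about $Y$ through *calls*. In a call, it names a function $\Phi:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ and receives one maximiser of $\Phi$ over $Y$, with ties broken lexicographically. Further variables may be optimised out in $\Phi$, and $-\infty$ encodes infeasibility. The master problem and the subproblems of [19] are calls in this sense, and so are ours.

All our examples take $X$ to be the unit ball and use responses $y=(c,z,u,\beta)\in\mathbb R^{3n+1}$ with $\|c\|,\|z\|,\|u\|\le1$. Their data are the fixed quadratic polynomials

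$$h(x,y)=-\|x-c\|^2,\qquad g(x,y)=\beta+\langle u,x-z\rangle-\|x-z\|^2.\tag{3.6}$$

Assumption A holds with $L=5$. We call the component $c$ the *site* of $y$.

**Theorem 3.4.** *Let $n\ge2$ and $\epsilon,\delta\in(0,1/16]$. There are a $1$-Lipschitz function $f$ and a finite set $Y^0$ for which the following hold with the data (3.6).*

*(i) Suppose that a randomised method makes at most $T$ calls and, for every non-empty $Y\subseteq Y^0$, returns an $(\epsilon,\delta)$-solution with probability at least $2/3$. Then $T\ge c\,N(\epsilon,\delta)$. This remains true if the objective value may exceed $\theta(\epsilon,\delta)$ by $\eta=\frac12\min\{\delta,\sqrt\epsilon\}$.*

*(ii) For $Y=Y^0$, every master problem with fewer than $c\,N(\epsilon,\delta)$ cuts is feasible, and none of its optimal solutions is feasible for (1.1).*

*Proof.* Put $r=\sqrt\epsilon$. We construct triples $(c_j,z_j,u_j)$, $j=1,\dots,M$, with two properties. First, $c_j$ is a nearest site to every point within distance $r/2$ of $z_j$. Second, for $i\ne j$,

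$$\|z_j-c_i\|^2\ge\|z_j-c_j\|^2+\epsilon\quad\text{or}\quad\langle u_i,z_j-z_i\rangle-\|z_j-z_i\|^2\le-2\delta.\tag{3.7}$$

There are three such families.

1. Let the points $c_j=z_j$ form a maximal $r$-separated subset of $X$, and let $u_j=0$. Then $M\ge\epsilon^{-n/2}$.
2. Let $c_j=u_j=0$, and let the $z_j$ form a maximal $\sqrt{2\delta}$-separated subset of $X$. Then $M\ge(2\delta)^{-n/2}$.
3. Take a maximal $3r$-separated set of sites in the ball of radius $1/2$, and a maximal $2\sqrt{\delta/r}$-separated set of unit vectors. Combine every site $c_j$ with every vector $u_j$, and put $z_j=c_j+ru_j$. Any other site is at distance at least $2r$ from $z_j$. For equal sites, $\langle u_i,z_j-z_i\rangle=-\frac r2\|u_i-u_j\|^2\le-2\delta$. Both properties follow, and
$$M\ge c\,r^{-n}(r/\delta)^{(n-1)/2}=c\,\epsilon^{-(n+1)/4}\delta^{-(n-1)/2}.$$

Choose the largest of the three families. Then $M\ge c\,N(\epsilon,\delta)$ and $M\ge16$. Define

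$$y_j=(c_j,z_j,u_j,\delta),\qquad\bar y_j=(c_j,0,0,-1),\qquad f(x)=\min_j\|x-z_j\|.$$

Let $Y^0$ consist of all $y_j$ and $\bar y_j$, and put $Y^j=Y^0\setminus\{y_j\}$. The responses $\bar y_j$ always have $g\le-1$, and they ensure that $h^*$ is the same for all these sets.

Consider the instance $Y^j$. By (3.7), the point $z_j$ is feasible for (1.2), so $\theta(\epsilon,\delta)=0$. If $\|x-z_i\|\le\eta$ for some $i\ne j$, then $y_i\in\mathcal Y(x)$ and $g(x,y_i)\ge\delta-\eta-\eta^2>0$, so $x$ is infeasible for (1.1). An acceptable output must therefore lie within $\eta$ of $z_j$ and of no other $z_i$. In particular, no output is acceptable for two of the instances $Y^1,\dots,Y^M$.

Fix the random choices of the method and run it on $Y^0$. It receives at most $T$ responses. If $y_j$ is not among them, the run on $Y^j$ is identical, because a maximiser over $Y^0$ that belongs to $Y^j$ is also a maximiser over $Y^j$. The method thus succeeds on at most $T+1$ of the $M$ instances. Averaging over its random choices gives $T+1\ge2M/3$, whence $T\ge M/2$. This proves (i).

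For (ii), suppose that $y_j\notin S$. By (3.7), the pair $(z_j,\bar y_j)$ is feasible for (3.1), so the master problem has value zero. Each of its optimal decisions is some $z_i$, which violates (1.1b) at $y_i$. ∎

Part (ii) shows that even a choice of cuts made with full knowledge of the instance needs order $N(\epsilon,\delta)$ of them.

## 4 Semi-infinite solution procedure

In [19], the next response maximises the left-hand side of (2.1). This minimum is at most $\epsilon$, so it cannot tell a deep cut from a shallow one once the violation exceeds $\epsilon$. One could instead maximise $g$ over the $\epsilon$-optimal responses. That set changes with $x$, however, and a response that is admissible at one iterate may be inadmissible at a nearby one. The comparison (3.4b) is then lost.

We use a weight that lets a response fade out gradually. Fix $b\in(0,1/2]$ and define

$$s(x,y)=\min\Big\{1,\ \frac{[(1-b)\epsilon-D(x,y)]^+}{b\epsilon}\Big\}.$$

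Thus $s=1$ if $D\le(1-2b)\epsilon$, and $s=0$ if $D\ge(1-b)\epsilon$. Theorem 1.1 refers to $b=1/2$, for which $s=[1-2D/\epsilon]^+$. Smaller values of $b$ give a stronger form of feasibility.

**Algorithm.** Procedure for finding an $(\epsilon,\delta)$-solution, where $\epsilon,\delta>0$.

1. **Initialisation.** Put $K=1$.
2. **Master Problem.** Solve (3.1) with $S=\{y_1,\dots,y_{K-1}\}$. If it is infeasible, report that (1.2) is infeasible and stop. Otherwise, let $(x_K,y'_K)$ be an optimal solution.
3. **Subproblem.** Compute $h^*(x_K)$, and then solve
$$\vartheta_K=\max_{y\in Y}\ \big(g(x_K,y)+\delta\big)\,s(x_K,y)^8.\tag{4.1}$$
Let $y_K$ be a maximiser.
4. **Termination Criterion.** If $\vartheta_K\le\delta$, return $x_K$. Otherwise, increase $K$ by one and go back to Step 2.

The procedure uses neither $L$ nor any derivative. Problem (4.1) has the same variables and feasible region as the subproblem of [19].

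For an iteration $k$ that does not terminate, write

$$v_k=g(x_k,y_k)+\delta,\qquad\sigma_k=s(x_k,y_k).$$

Then

$$v_k\sigma_k^8>\delta,\qquad v_k>\delta,\qquad D(x_k,y_k)<(1-b)\epsilon.\tag{4.2}$$

We first establish correctness, which needs only continuity.

**Theorem 4.1.** *The procedure stops after finitely many iterations with an $(\epsilon,\delta)$-solution. A returned point $x$ satisfies $g(x,y)\le0$ for all $y\in Y$ with $D(x,y)\le(1-2b)\epsilon$.*

*Proof.* The master problem is a relaxation of (1.2). A report of infeasibility is therefore correct, and every iterate has $f(x_K)\le\theta(\epsilon,\delta)$. If $\vartheta_K\le\delta$, then $g(x_K,y)\le0$ wherever $s(x_K,y)=1$. This includes all $y\in\mathcal Y(x_K)$.

If the procedure did not stop, compactness would provide $i<j$ with $x_i$ and $x_j$ arbitrarily close. By (4.2) and the uniform continuity of $g$ and $D$, we would have $g(x_j,y_i)>-\delta$ and $D(x_j,y_i)<\epsilon$. This contradicts (3.2). ∎

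Theorem 4.1 also recovers the convergence result of [19]. Apply the procedure to $g-\delta$, keep $\epsilon$ fixed, and let $\delta,b\downarrow0$. The returned points have value at most $\theta(\epsilon,0)$. Each of their accumulation points satisfies $g\le0$ whenever $D<\epsilon$, and hence solves the $\epsilon$-approximation.

We now prove the iteration bound.

**Theorem 4.2.** *Let Assumption A hold, let $n\ge2$, and let $\epsilon,\delta\in(0,1]$. The procedure stops within $C\,N(\epsilon,\delta)$ iterations, where $C$ depends only on $n$, $L$ and $b$.*

*Proof.* We count the iterations that do not terminate, and write $e_k=e(x_k,y_k)$. By (4.2), Lemma 3.2 applies to all pairs $(x_k,y_k)$.

Suppose that $i<j$ belong to one group of that lemma, for a parameter $t\le b$. Then

$$D(x_j,y_i)\le D(x_j,y_j)+t\epsilon<\epsilon.$$

Hence $g(x_j,y_i)\le-\delta$ by (3.2), and Assumption A gives

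$$\langle e_i,x_j-x_i\rangle\le-v_i+\tfrac L2\|x_i-x_j\|^2.\tag{4.3}$$

*Deep cuts.* Consider the iterations with $v_k>L\sqrt\epsilon$, and take $t=b$. If two of them, $i<j$, shared a group, then (4.3) would give

$$v_i\le L\sqrt\epsilon/2+L\epsilon/8<L\sqrt\epsilon.$$

There are therefore at most $C\epsilon^{-n/2}$ such iterations.

*Shallow cuts.* We sort the remaining iterations into classes

$$I(\sigma,v)=\{k:\ \sigma/2<\sigma_k\le\sigma,\quad v\le v_k<1.05\,v\}.$$

Here $\sigma$ ranges over $1,\frac12,\frac14,\dots$, and $v$ ranges over the numbers $1.05^{\ell}\,\delta\sigma^{-8}$, $\ell=0,1,2,\dots$, that do not exceed $L\sqrt\epsilon$. By (4.2), every remaining iteration lies in one of these classes.

Fix a class, and apply Lemma 3.2 with $t=b\sigma/400$. This produces at most $C\sigma^{-(n+1)}\epsilon^{-n/2}$ groups. Let $i<j$ be iterations of the class that share a group. Inequality (4.3) gives (3.4a).

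To obtain (3.4b), we use $h(x_i,y_j)\ge h(x_i,y_i)-t\epsilon$. By the definition of $s$,

$$s(x_i,y_j)\ge\sigma_i-t/b\ge0.995\,\sigma_i.$$

Since $y_i$ solves (4.1) at $x_i$,

$$g(x_i,y_j)+\delta\le\frac{v_i\,\sigma_i^8}{s(x_i,y_j)^8}\le0.995^{-8}\cdot1.05\,v<1.1\,v.$$

On the other hand, $g(x_j,y_j)+\delta\ge v$. Thus $g(x_i,y_j)-g(x_j,y_j)\le v/10$, and Assumption A at $(x_j,y_j)$ yields (3.4b).

We may now apply Lemma 3.3 with $r=\sqrt\epsilon$. As $\delta\le v\le L\sqrt\epsilon$, each group contains at most

$$C\big(1+(\epsilon/v)^{n/2}+(\sqrt\epsilon/v)^{(n-1)/2}\big)\le C\,B\,(\delta/v)^{(n-1)/2}$$

iterations of the class, where

$$B=(\epsilon/\delta)^{n/2}+(\sqrt\epsilon/\delta)^{(n-1)/2}.$$

For fixed $\sigma$, the sum of $(\delta/v)^{(n-1)/2}$ over $v$ is at most $C\sigma^{4(n-1)}$. The total number of shallow cuts is therefore at most

$$C\,\epsilon^{-n/2}B\sum_\sigma\sigma^{4(n-1)-(n+1)}=C\,\epsilon^{-n/2}B\sum_\sigma\sigma^{3n-5}.$$

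The last sum converges because $n\ge2$. Finally,

$$\epsilon^{-n/2}B=\delta^{-n/2}+\epsilon^{-(n+1)/4}\delta^{-(n-1)/2}.$$

Adding the deep cuts completes the proof. ∎

The count uses only that $x_K$ satisfies the earlier cuts. It remains valid if Step 2 returns any feasible point of (3.1), such as a local optimum, or if further cuts are added. Global optimality in Step 2 is needed only for the guarantee $f(x_K)\le\theta(\epsilon,\delta)$. This bears on the question in [19] of what happens when master problems are solved locally.

## 5 Comparison with the max-min rule

Let $\delta=\epsilon$. Applied to $g+\epsilon$, the procedure of [19] has the master problem (3.1) and selects

$$y_K\in\arg\max_{y\in Y}\ \min\{g(x_K,y)+\epsilon,\ \epsilon-D(x_K,y)\}.\tag{5.1}$$

For a fair comparison, we stop it as soon as $x_K$ is feasible for (1.1) or the master problem is infeasible. It then also delivers an $(\epsilon,\epsilon)$-solution.

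**Theorem 5.1.** *Let $n\ge2$ and $\epsilon\in(0,1/16]$. Under Assumption A, rule (5.1) stops within $C\epsilon^{-(3n+1)/4}$ iterations. There is an instance with the data (3.6) and a $1$-Lipschitz objective on which it needs at least $c\,\epsilon^{-(3n+1)/4}$ iterations, however ties are broken.*

*Proof.* Put $r=\sqrt\epsilon$. If $x_k$ is infeasible for (1.1), the maximum in (5.1) equals $\epsilon$. Hence $D(x_k,y_k)=0$ and $g(x_k,y_k)\ge0$.

*Upper bound.* Apply Lemma 3.2 with $t=1/(2L)$. For $i<j$ in one group, $D(x_j,y_i)\le t\epsilon<\epsilon$. As in (4.3), with $e_i=e(x_i,y_i)$,

$$\langle e_i,x_j-x_i\rangle\le-\epsilon+\tfrac L2\|x_i-x_j\|^2\le-\epsilon/2.$$

For every index of the group except the last, we thus have $e_i\ne0$. The unit vector $u_i=e_i/\|e_i\|$ satisfies $\langle u_i,x_j-x_i\rangle\le-\alpha$ for all later $j$ in the group, where $\alpha=\epsilon/(2L)$. Consider the caps

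$$\{z:\ \|z-x_i\|\le r,\ \ \langle u_i,z-x_i\rangle>r-\alpha\}.$$

They are pairwise disjoint, because $\|z-x_j\|\le r$ with $j>i$ implies $\langle u_i,z-x_i\rangle\le r-\alpha$. They lie in one ball of radius $2r$, and each has volume at least $c\,r^n(\alpha/r)^{(n+1)/2}$. A group therefore contains at most $C\epsilon^{-(n+1)/4}$ iterations. There are at most $C\epsilon^{-n/2}$ groups, which gives the claim.

*Lower bound.* Take three sets:

- a maximal $5r$-separated set of centres in the ball of radius $1/2$;
- the radii $r,\ r+2\epsilon,\ r+4\epsilon,\dots$ that do not exceed $2r$;
- a maximal $2\sqrt{\epsilon/r}$-separated set of unit vectors.

Enumerate all combinations $(a_j,\rho_j,u_j)$ of a centre, a radius and a vector. Their number satisfies

$$M\ge c\,r^{-n}\,r^{-1}\,r^{-(n-1)/2}=c\,\epsilon^{-(3n+1)/4}.$$

Put $z_j=a_j+\rho_ju_j$. Let $Y$ consist of the responses $\hat y_j=(z_j,z_j,u_j,\epsilon)$ and $\bar y_j=(z_j,0,0,-1)$, and let

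$$f(x)=\min_j\{\|x-z_j\|-\epsilon\rho_j/2\}.$$

We record three facts.

First, $\mathcal Y(z_j)=\{\hat y_j,\bar y_j\}$. Thus $z_j$ is infeasible for (1.1), and $\hat y_j$ is the unique solution of (5.1) at $z_j$.

Second, the cut of $\hat y_i$ excludes every $x$ with $\|x-z_i\|\le\epsilon/2$. Indeed, such an $x$ has $g(x,\hat y_i)>0$ and $D(x,\hat y_i)\le\epsilon^2/4$.

Third, if $i\ne j$ and $\rho_j\le\rho_i$, then $(z_j,\bar y_j)$ satisfies (3.1c) and the cut of $\hat y_i$. For different centres, $\|z_i-z_j\|\ge r$, so the second alternative of (3.1b) holds. For equal centres,

$$\langle u_i,z_j-z_i\rangle=\rho_j\langle u_i,u_j\rangle-\rho_i\le-2\epsilon,$$

by the spacing of the radii if $\rho_j<\rho_i$, and by that of the vectors otherwise. The first alternative of (3.1b) then holds.

We show by induction that the procedure visits all $z_j$, in order of non-increasing radius. Suppose that it has done so up to the current iteration and that some point is unvisited. By the third fact, every unvisited $z_j$ is feasible for the master problem, and it has $f(z_j)<0$. By the second fact, the terms of $f$ that belong to visited points are positive on the feasible region of the master problem. Its optimal decisions are therefore exactly the unvisited $z_j$ of largest radius. By the first fact, the procedure adds $\hat y_j$ and continues. It thus performs at least $M$ iterations. ∎

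In this example, rule (5.1) removes one thin spherical layer after another around each centre. The number of layers has order $\epsilon^{-1/2}$, which is exactly the factor that rule (4.1) saves in the worst case.

## 6 Conclusion

Under Assumption A and for fixed $n\ge2$, the number of optimisation problems over $Y$ needed to find an $(\epsilon,\delta)$-solution has worst-case order $N(\epsilon,\delta)$. A change in the objective of the subproblem makes the semi-infinite procedure of [19] attain this order, which its original rule does not.

The results have limits. They count subproblems, each of which is non-convex, and they do not bound running time. We have not tested the new rule numerically. For $n=1$, we prove finite termination but no sharp bound. Convergence of the values to $\theta^*$ still relies on stability.

The lower bounds use $3n+1$ follower variables, finite sets $Y$ that depend on the tolerances, and objectives with many local minima. Smaller exponents may hold for followers with few variables, for concave followers, or for smooth objectives on convex sets $X$ when an error in the objective is allowed. It also remains open what the optimal order is when the follower's feasible region depends on the leader, as in the optimistic problems of [12].
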